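# A SHARP THRESHOLD FOR POLYHEDRAL INVARIANCE CERTIFICATES OF COORDINATE DESCENT ON GAUSSIAN DESIGNS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Can a lasso solver certify its support with an invariant polytope once no invariant box exists? We study polytopes that surround the minimizer on its active face and are mapped into themselves by every exact coordinate update. Consider a fixed support of size $s$ with $m\ge C_0s$ Gaussian observations, where $C_0$ is a large constant. The answer changes abruptly at $m=2s^2/\pi$. With probability tending to one, a cube is invariant when $m$ exceeds this value by a fixed factor. When $m$ is smaller by a fixed factor, every invariant polytope has $e^{\Omega(s)}$ facets and $e^{\Omega(s)}$ vertices. For $m$ of order $s^2$, a construction matches the order of this exponent, and the jump occurs although the Hessian tends to the identity. For an explicit equiangular family, we determine the exponent near the threshold up to logarithmic terms. In the same Gaussian model and under strict complementarity, we also show that the curvature test of Anonymous (2026) is nearly optimal. No sound test of sign preservation under all update orders can accept more than five cycles earlier.

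## 1 INTRODUCTION

A sparse solver can prove that its support is final by exhibiting a region that contains the current point, preserves its signs, and cannot be left by a coordinate update. The shape of the region determines both the strength of the test and the cost of checking it.

We consider the lasso

$$F(x)=h(x)+\lambda\|x\|_1,\qquad h(x)=\frac{\|Xx-y\|_2^2}{2m},\qquad X\in\mathbb R^{m\times n},\quad\lambda>0. \tag{1}$$

Anonymous (2026) gives two certificates of this kind. The *box test* yields componentwise error bounds, but it needs the absolute influence matrix $\Gamma$ to have spectral radius below one. The *curvature test* drops this condition and works with a sublevel set inside a Euclidean ball. That paper also shows that reordering the coordinates cannot rescue the box test.

Two improvements suggest themselves. One could add faces to the box, so that linear inequalities can exploit signed cancellations in the Hessian. One could also seek a region of another shape that certifies much earlier than the ball. We show that neither gains much on Gaussian designs.

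**Contributions.**

- **C1. A facet lower bound.** Theorem 2 applies to all invariant polytopes, without symmetry or conditioning assumptions on the polytope. It is exponential when diagonal dominance fails robustly and the Hessian is spectrally close to the identity.
- **C2. A sharp threshold.** Theorem 3 constructs an invariant polytope for every positive definite Hessian. For Gaussian designs with $m$ of order $s^2$, the least facet count jumps from at most $2s$ to $e^{\Theta(s)}$ at the point where the box test fails (Theorem 4).
- **C3. An explicit transition.** For conference-matrix designs whose support exceeds the diagonal-dominance limit by $d\le(s-1)/2$ features, the logarithm of the least facet count is of order $d$, up to logarithmic terms (Theorem 5).
- **C4. Near-optimality of the curvature test.** For Gaussian designs with $m\ge C_0s$, every closed convex invariant region contains a Euclidean ball of controlled radius (Theorem 6). Under strict complementarity, the curvature test is therefore within five cycles of the best possible invariance test (Corollary 7).

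## 2 RELATION TO EXISTING THEORY

The link between boxes and absolute contraction is classical. Chazan & Miranker (1969) show that $\rho(\Gamma)<1$ characterizes convergence of linear relaxation with arbitrary delays. Our updates have no delays, and they decrease the objective on both sides of the threshold. What changes is the size of a polyhedral proof of invariance.

Asymptotically stable linear inclusions admit polyhedral Lyapunov functions (Molchanov & Pyatnitskiy, 1989). That theorem does not cover coordinate updates, each of which fixes a hyperplane. The closest lower bound we know is due to Ahmadi & Jungers (2016). They construct stable pairs of matrices in fixed dimension that need arbitrarily many facets. Our bound is exponential in the dimension, holds for typical and nearly perfectly conditioned instances of one algorithm, and has an exact threshold. Harks (2026) studies invariant polytopes for a different, greedy dynamics and asks how few facets suffice there.

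Two proof ideas come from elsewhere. The lower bound adapts the random-restriction and size–width method for resolution proofs (Beame & Pitassi, 1996; Ben-Sasson & Wigderson, 2001), with facet normals in the role of clauses. The upper bound gives extra weight to sites on lower-dimensional flats, as protecting balls do in Delaunay meshing (Cheng et al., 2010). Table 1 places the results.

Table 1: Known statements and the additions made here.

| Line of work | Information supplied | Addition here |
|---|---|---|
| Chazan & Miranker (1969) | Threshold for absolute contraction | The same threshold for all subexponential polytopes, on Gaussian designs |
| Molchanov & Pyatnitskiy (1989) | Polytopes under asymptotic stability | Polytopes for coordinate projections, with a facet count |
| Ahmadi & Jungers (2016) | No facet bound in fixed dimension | An exponential bound on typical instances |
| Anonymous (2026) | Sufficient box and curvature tests | Limits on improving either test |

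## 3 INVARIANT BOXES AND THEIR LIMITATION

**Notation and update maps.** Let $x^\star$ minimize (1), let $S$ be its support, and put $s=|S|$. We assume $H=X_S^\top X_S/m\succ0$. Rescaling coordinates does not change facet counts, so we take $H_{ii}=1$. Write $W=I-H$ and $\Gamma=(|W_{ij}|)$. In the error variable $u=x_S-x_S^\star$, a sign-preserving exact update is

$$\mathcal T_i u=u-(Hu)_i\,\mathbf e_i. \tag{2}$$

It replaces $u_i$ by $(Wu)_i$. A set is *invariant* if every $\mathcal T_i$ maps it into itself. Define

$$\Pi(H)=\text{the least number of facets of an invariant polytope with }0\text{ in its interior}.$$

Each $\mathcal T_i$ is self-adjoint for $\langle u,u'\rangle_H=u^\top Hu'$. The polar of an invariant polytope in this inner product is therefore invariant, so $\Pi(H)$ is also the least number of vertices.

Logarithms are natural. The letters $c,C$ denote positive absolute constants whose values may change.

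A box $\prod_i[-r_i,r_i]$ is invariant exactly when $\Gamma r\le r$. By Perron–Frobenius theory, such an $r>0$ exists exactly when $\rho(\Gamma)\le1$. Sometimes two more faces remove this restriction.

**Proposition 1 (Two faces can repair a box).** *If $H=(1-\gamma)I+\gamma\mathbf 1\mathbf 1^\top$ with $0<\gamma<1$, then $\Pi(H)\le2s+2$.*

*Proof.* Put $u_0=-\gamma\mathbf 1^\top u/(1-\gamma)$. Update $i$ replaces both $u_i$ and $u_0$ by $\gamma u_i+(1-\gamma)u_0$. Hence $\{u:|u_j|\le1,\ 0\le j\le s\}$ is invariant. □

This family includes the example that Anonymous (2026) uses to separate the two tests. Failure of absolute contraction therefore does not by itself force many facets. A lower bound must also use the signs of $H$.

## 4 POLYTOPES BEYOND ABSOLUTE CONTRACTION

### 4.1 A LOWER BOUND FOR EVERY INVARIANT POLYTOPE

**Theorem 2 (Facet lower bound).** *Let $0<w\le s$. Suppose that*

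$$\sum_{j\notin J}|W_{ij}|>1+\sum_{j\in J}|W_{ij}|\qquad\text{for every }i\text{ and every }J\subseteq[s]\text{ with }|J|\le w. \tag{3}$$

*Then, with $q=s\|W\|_2^2$,*

$$\Pi(H)\ge2^{-q}\exp\!\left(\frac{w^2}{32s}\right). \tag{4}$$

**Why the bound holds.** Freeze a small random set of coordinates of the cube at random signs. Dilate the resulting face until it touches a facet of the polytope. At every contact point, no coordinate update may move outward.

If the facet normal is sparse, many coordinates of the contact point are free. By (3), they can be chosen to push one update outward. If the normal is dense, it disagrees with many frozen signs, except with exponentially small probability. Each disagreement requires $|(Wu)_j|\ge1$, which can hold for at most $q$ indices. A single facet therefore handles an exponentially small fraction of the random faces.

Appendix A gives the proof. It also covers damped coordinate steps, and sufficiently small polytopes for smooth nonquadratic losses.

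### 4.2 AN INVARIANT POLYTOPE FOR EVERY HESSIAN

Let $v=\max_i(H^{-1})_{ii}\ge1$ be the largest variance inflation factor.

**Theorem 3 (Facet upper bound).** *For every positive definite $H$ with unit diagonal, there is an invariant polytope between the ellipsoids $\{u^\top Hu\le1/2\}$ and $\{u^\top Hu\le1\}$ with at most*

$$\left(64\,\|H\|_2\,v^{s+1}\right)^{s/2} \tag{5}$$

*facets.*

The construction approximates the objective by tangent planes whose slopes lie on a lattice. Each plane is raised by an amount that grows geometrically with the number of zeros in its slope. After update $i$, some highest plane is then independent of coordinate $i$. Appendix B gives the details.

### 4.3 THE GAUSSIAN THRESHOLD

In the *Gaussian model*, the set $S$ and the cyclic order are fixed in advance. The columns of $X_S$ are independent standard Gaussian vectors rescaled to norm $\sqrt m$. We let $s\to\infty$ with $m=m(s)\ge C_0s$, where $C_0$ is a sufficiently large absolute constant.

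All events below depend only on $X_S$. They apply simultaneously to every response, penalty, and set of other columns for which the minimizer has support $S$.

**Theorem 4 (Sharp threshold).** *Fix $0<\eta<1$ and put $m_\star=2s^2/\pi$. In the Gaussian model, the following hold with probability tending to one.*

1. *If $m\ge(1+\eta)m_\star$, then $\rho(\Gamma)<1$, the cube is invariant, and $\Pi(H)\le2s$.*
2. *If $m\le(1-\eta)m_\star$, then*

$$\exp(c\eta^4s)\le\Pi(H)\le\exp(Cs^3/m). \tag{6}$$

In particular, $\Pi(H)=e^{\Theta(s)}$ when $m/m_\star$ tends to a constant in $(0,1)$. In that regime $\|H-I\|_2=O(s^{-1/2})$, and one cycle multiplies the Euclidean error by $O(s^{-1/2})$. The exponential cost thus arises without ill-conditioning or slow convergence. Appendix C proves these statements.

### 4.4 AN EXPLICIT FAMILY NEAR THE THRESHOLD

A symmetric conference matrix $\Sigma$ of order $s$ has zero diagonal, off-diagonal entries $\pm1$, and $\Sigma^2=(s-1)I$. One exists whenever $s-1$ is a prime power congruent to $1$ modulo $4$ (Paley, 1933). For $H=I-\gamma\Sigma$ with $\gamma>0$, an invariant box exists exactly when $s\le1+1/\gamma$. Let $d=s-1-1/\gamma$ be the excess over this limit.

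**Theorem 5 (Cost of the excess).** *For $s\ge6$ and $0<d\le(s-1)/2$, the matrix $H=I-\gamma\Sigma$ is positive definite and*

$$\frac{d}{1024\log(es/d)}-5\le\log\Pi(H)\le C(d+\log s). \tag{7}$$

Polynomially many facets therefore suffice for $d=O(\log s)$, and they do not suffice when $d/\log^2s\to\infty$. The matrix of Proposition 1 with the same $\gamma$ has the same $\Gamma$, yet needs at most $2s+2$ facets. The two matrices differ only in their signs. Appendix D proves both bounds in (7).

## 5 ARBITRARY REGIONS AND THE CURVATURE TEST

The next result places no limit on how the region is described.

**Theorem 6 (Invariant regions contain Euclidean balls).** *In the Gaussian model, with probability tending to one, every closed convex invariant set that contains a point $u$ also contains the Euclidean ball about $0$ of radius $c(s/m)^2\|u\|_2$.*

When $m/s$ is bounded, every compact convex invariant region is thus within a constant factor of a ball. The proof first spreads the error over many coordinates and then gathers it into one. Self-adjointness allows the same steps to be reversed toward any prescribed direction.

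**Comparison with the best possible test.** Call a candidate $z$ *stable* if it has the support and signs of $x^\star$ and keeps them under every finite sequence of exact coordinate updates, including updates of inactive coordinates.

For squared loss, the curvature test of Anonymous (2026, Theorem 2) uses $\kappa=\nabla_Sh(z)+\lambda\operatorname{sign}(z_S)$, $\mu=\lambda_{\min}(H)$, and the ball $\mathcal B$ of radius $r$ about $z$ within the face. It accepts when

$$0<r<\min_{i\in S}|z_i|,\qquad2\|\kappa\|_2<\mu r,\qquad\sup_{\mathcal B}|\nabla_jh|<\lambda\quad(j\notin S). \tag{8}$$

That theorem shows that accepted candidates are stable. We use the radius $r=3\|\kappa\|_2/\mu$ proposed in the same paper, or any sufficiently small radius if $\kappa=0$.

**Corollary 7 (At most five cycles can be saved).** *In the Gaussian model, the following holds with probability tending to one. Suppose $|\nabla_jh(x^\star)|<\lambda$ for all $j\notin S$. From every stable candidate, five exact cycles produce a point that satisfies* (8).

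A sound test of stability can accept only stable candidates. Whatever its computational cost, it cannot precede (8) by more than five cycles. Appendix E proves both results.

## 6 DISCUSSION, LIMITATIONS, AND CONCLUSION

The results concern invariance under every single-coordinate update, which both tests of Anonymous (2026) guarantee. Invariance under one fixed full-cycle matrix $G$ is much cheaper. If $\|G^k\|_\infty\le1$, the $2sk$ inequalities $\|G^ju\|_\infty\le1$, $0\le j<k$, define a $G$-invariant polytope. Likewise, Corollary 7 does not constrain tests that certify only the support of the minimizer, such as safe screening.

**What the facet bound counts.** It counts explicit inequalities or vertices. It does not cover descriptions with auxiliary variables. The exponents in (6) have the same order only when $m$ is of order $s^2$, and we leave the gap for smaller $m$ open. The Gaussian statements are asymptotic, concern a support fixed in advance, and use a large, unoptimized $C_0$.

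**Conclusion.** On Gaussian designs, polytopes of subexponential size have the same sample-size threshold as boxes. Below that threshold, the curvature test still applies, and it accepts within five cycles of the first moment at which its invariance conclusion is true.

## A PROOF OF THE FACET LOWER BOUND

Let $Q\subseteq[-1,1]^s$ be a product of nonempty closed intervals, with $Q\ne\{0\}$. A nonzero vector $f$ *serves* $Q$ if every maximizer $u$ of $f^\top u$ over $Q$ satisfies

$$f_i(Hu)_i\ge0\qquad\text{for all }i. \tag{9}$$

A *conflict* is an index $j$ with $f_j\ne0$ whose interval is the single point $-\operatorname{sign}f_j$.

**Lemma 8 (Contact and conflicts).** *Every invariant polytope with $0$ in its interior has a facet normal that serves $Q$. A vector that serves $Q$ has at most $q=s\|W\|_2^2$ conflicts.*

*Proof.* Write the polytope as $P=\{u:f^\top u\le1,\ f\in\mathcal N\}$, with one $f$ per facet. Let $M$ be the maximum of $f^\top u$ over $f\in\mathcal N$ and $u\in Q$. Since $P$ is bounded, $M>0$, and $Q/M\subseteq P$.

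Choose $f$ attaining $M$, and let $u$ be any of its maximizers on $Q$. Invariance gives $f^\top\mathcal T_iu\le M=f^\top u$. By (2), this is (9).

At a conflict $j$, inequality (9) reads $-1-\operatorname{sign}(f_j)(Wu)_j\ge0$, so $|(Wu)_j|\ge1$. There are at most $\|Wu\|_2^2\le q$ such indices. □

*Proof of Theorem 2.* Put $p=w/(8s)$. Choose the intervals of $Q$ independently. Each is $\{1\}$ with probability $p$, $\{-1\}$ with probability $p$, and $[-1,1]$ otherwise. Let $R$ be the set of frozen coordinates. Fix $f\ne0$ with support $B$. We bound the probability that $f$ serves $Q$.

**Step 1. Sparse normals.** Suppose $|B|\le w/2$. If also $|R|\le w/2$, then $J=B\cup R$ has at most $w$ elements. Fix $i\in B$. Coordinates outside $J$ range over $[-1,1]$ and do not affect $f^\top u$. Hence some maximizer has $u_j=\operatorname{sign}(f_iW_{ij})$ for all $j\notin J$. By (3),

$$\operatorname{sign}(f_i)(Hu)_i\le1+\sum_{j\in J}|W_{ij}|-\sum_{j\notin J}|W_{ij}|<0.$$

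So $f$ can serve $Q$ only if $|R|>w/2$. The variable $|R|$ is binomial with mean $w/4$. Chernoff's inequality bounds this probability by $e^{-w/12}\le e^{-w^2/(32s)}$.

**Step 2. Dense normals.** Suppose $|B|>w/2$. The number $Z$ of conflicts is binomial with parameters $|B|$ and $p$. By Lemma 8 and Markov's inequality, the probability of serving is at most

$$\mathbb P(Z\le q)\le2^q\,\mathbb E\,2^{-Z}=2^q(1-p/2)^{|B|}\le2^qe^{-w^2/(32s)}. \tag{10}$$

**Step 3. Counting.** Every $Q$ is served by some member of $\mathcal N$. A union bound gives $1\le|\mathcal N|\,2^qe^{-w^2/(32s)}$. □

**Damped steps and smooth losses.** Lemma 8 uses only the direction of each update. It therefore holds for the maps $u\mapsto u-\alpha_i(Hu)_i\mathbf e_i$ with any $\alpha_i>0$.

Now let the face objective be convex and $C^2$, with Hessian $H$ at its minimizer. For some $t_0>0$, its $i$th partial derivative at error $tu$ has the sign of $(Hu)_i$ whenever $u\in\{\pm1\}^s$, $(Hu)_i\ne0$, and $0<t\le t_0$. Suppose $P\subseteq[-t_0,t_0]^s$ has $0$ in its interior and is invariant under exact updates of this objective. For the boxes used above, $1/M\le t_0$. If (9) failed at a maximizing vertex $u$, update $i$ would move $u/M$ out of $P$. Thus (9) holds at all maximizing vertices, and by linearity at all maximizers. The bound (4) follows for such $P$.

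## B PROOF OF THE FACET UPPER BOUND

Write $\langle a,b\rangle_*=a^\top H^{-1}b$, with norm $\|\cdot\|_*$.

**Lemma 9 (Deleting one entry).** *If $a'$ is obtained from $a$ by setting its $i$th entry to zero, then $\|a'\|_*^2\le v\|a\|_*^2$.*

*Proof.* Put $v_i=(H^{-1})_{ii}=\|\mathbf e_i\|_*^2$. We have $\langle a',H\mathbf e_i\rangle_*=a'_i=0$ and $\|\mathbf e_i-H\mathbf e_i\|_*^2=v_i-1$. Cauchy–Schwarz gives $\langle a',\mathbf e_i\rangle_*^2\le(v_i-1)\|a'\|_*^2$. Therefore

$$\|a\|_*^2\ge\min_t\|a'+t\mathbf e_i\|_*^2=\|a'\|_*^2-\frac{\langle a',\mathbf e_i\rangle_*^2}{v_i}\ge\frac{\|a'\|_*^2}{v_i}.\qquad\square$$

*Proof of Theorem 3.* Put $E_k=v^{k-s}/2$ and $\delta^2=2v^{-s-1}/s$. Let $k(f)$ count the zero entries of $f$. Define the convex function

$$\begin{aligned}V(u)&=\max_{f\in\delta\mathbb Z^s}\left\{2f^\top u-\|f\|_*^2+E_{k(f)}\right\}\\&=u^\top Hu+\max_{f\in\delta\mathbb Z^s}\left\{E_{k(f)}-\|Hu-f\|_*^2\right\},\end{aligned} \tag{11}$$

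and let $P=\{V\le1\}$.

**Step 1. Approximation.** Round each entry of $Hu$ independently and without bias to an adjacent multiple of $\delta$. The expected squared $*$-error is at most $\delta^2\operatorname{tr}(H^{-1})/4\le E_0$. The second maximum in (11) therefore lies in $[0,1/2]$. This places $P$ between the two stated ellipsoids.

**Step 2. Invariance.** Let $u'=\mathcal T_iu$, so that $(Hu')_i=0$. Let $f$ attain the maximum at $u'$. Suppose $f_i\ne0$, and let $f'$ be $f$ with that entry set to zero. Then $k(f')=k(f)+1$, and Lemma 9 gives

$$E_{k(f')}-\|Hu'-f'\|_*^2\ge v\left(E_{k(f)}-\|Hu'-f\|_*^2\right).$$

The bracket is nonnegative by Step 1, and $v\ge1$. Hence $f'$ is also a maximizer, and we may assume $f_i=0$. Then $f^\top u'=f^\top u$, so $V(u')\le V(u)$.

**Step 3. Counting.** At a boundary point $u$ of $P$, a maximizing $f$ gives a tight inequality and satisfies $\|f\|_*\le\|Hu\|_*+2^{-1/2}<2$. Every inequality is strict at $0$. It follows along each ray that the inequalities with $\|f\|_*<2$ already define $P$.

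These vectors satisfy $\|f/\delta\|_2\le(2s\|H\|_2v^{s+1})^{1/2}$. The unit cubes centered at the points $f/\delta$ have disjoint interiors and lie in a ball whose radius is larger by $\sqrt s/2$. A ball of radius $r$ has volume at most $(2\pi er^2/s)^{s/2}$. Since $\|H\|_2v^{s+1}\ge1$ and $2\pi e(\sqrt2+1/2)^2<64$, the count is at most (5). □

## C GAUSSIAN ESTIMATES AND THE THRESHOLD

Put $\varepsilon=\sqrt{s/m}$ and $\rho_0=\sqrt{2/\pi}\,s/\sqrt m=\sqrt{m_\star/m}$. Let $U$ be the strictly upper triangular part of $W$.

**Lemma 10 (Gaussian estimates).** *There is an absolute constant $K\ge1$ with the following property. For each fixed $t\in(0,1)$ and any $m=m(s)\ge s$, with probability tending to one:*

- *(a) $\|U\|_2\le K\varepsilon/2$, and hence $\|W\|_2\le K\varepsilon$;*
- *(b) uniformly in $i$, $\sum_j|W_{ij}|=(1+o(1))\rho_0$ and $\sum_jW_{ij}^2\le2s/m$;*
- *(c) each row of $W$ has at most $ts$ entries of magnitude below $t/\sqrt m$.*

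*Proof.* For a standard Gaussian vector $\xi$ and a square matrix $A$, the Hanson–Wright inequality (Rudelson & Vershynin, 2013) states that

$$\mathbb P\left(|\xi^\top A\xi-\operatorname{tr}A|>\tau\right)\le2\exp\!\left(-c\min\{\tau^2/\|A\|_F^2,\ \tau/\|A\|_2\}\right).$$

Let $\Xi$ be the Gaussian matrix before column rescaling, and let $\widetilde U$ be the strict upper part of $\Xi^\top\Xi/m$. For unit vectors $a,b$, the number $a^\top\widetilde Ub$ is a quadratic form in the entries of $\Xi$. Its matrix has $m$ diagonal blocks equal to $(a_ib_j1_{i<j})/m$. The trace is zero, and both the squared Frobenius norm and the operator norm are at most $1/m$.

Take $\tau=C\varepsilon$ and a union bound over two $1/4$-nets of size at most $9^s$. This gives $\|\widetilde U\|_2\le2C\varepsilon$ with probability tending to one. All columns of $\Xi$ have squared norm at least $m/2$ with probability tending to one. Rescaling then costs a factor of at most two, which proves (a).

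Conditionally on column $i$, the variables $\sqrt m\,W_{ij}$, $j\ne i$, are independent copies of a coordinate of a uniform point on the sphere of radius $\sqrt m$. They are uniformly subgaussian, have variance one, and converge in law to a standard normal. Their mean absolute value tends to $\sqrt{2/\pi}$. Their probability of lying in $(-t,t)$ tends to a number below $0.8t$. Bernstein's inequality and a union bound over the rows give (b) and (c). □

From now on, $C_0$ is large enough that $K\varepsilon\le1/2$. The cycle matrix $G=(I-U^\top)^{-1}U$ then satisfies

$$\|G\|_2\le K\varepsilon. \tag{12}$$

*Proof of Theorem 4.* If $m\ge(1+\eta)m_\star$, then (b) makes every row sum of $\Gamma$ smaller than one. This proves part 1.

Suppose $m\le(1-\eta)m_\star$. Put $\omega=1-1/\rho_0\ge\eta/2$ and $w=\omega^2s/16$. For $|J|\le w$, Cauchy–Schwarz and (b) give

$$\sum_{j\in J}|W_{ij}|\le\sqrt{2ws/m}=\frac{\sqrt\pi}{4}\,\omega\rho_0.$$

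Consequently, for large $s$,

$$\sum_{j\notin J}|W_{ij}|-\sum_{j\in J}|W_{ij}|\ge\rho_0\,(1-o(1)-0.89\,\omega)>\rho_0(1-\omega)=1.$$

Theorem 2 yields $\log\Pi(H)\ge\omega^4s/8192-K^2s^2/m$. If $m\ge s^{3/2}$, the subtracted term is $O(\sqrt s)$. If $m<s^{3/2}$, then $\omega\to1$ and that term is at most $K^2s/C_0$. For large $C_0$, both cases give the lower bound in (6).

For the upper bound, use $H^{-1}=I+W+WH^{-1}W$ and $W_{ii}=0$ to get $v\le1+2K^2s/m$. Theorem 3 gives $\log\Pi(H)\le C(s+s^3/m)$. Finally, $s\le s^3/m$ because $m\le m_\star$. □

## D THE CONFERENCE-MATRIX FAMILY

Put $N=s-1$, so that $\gamma=1/(N-d)\le2/N$ and $W=\gamma\Sigma$. Then $\|W\|_2=\gamma\sqrt N\le2/\sqrt5<1$, so $H\succ0$. Also $q\le4s/N\le5$.

*Proof of the lower bound in Theorem 5.* We use a random box with cuts at many scales. Put $\ell=\log(es/d)\ge1$ and $a=d/(32\ell)$. Independently for each $j$, draw $y_j\in[0,2]$ with

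$$\mathbb P(y_j\ge t)=\min\{1,a/(st)\},\qquad0<t\le2.$$

Let the $j$th interval of $Q$ be $[-1,1-y_j]$ or $[-1+y_j,1]$, according to an independent fair coin. The total cut $Y=\sum_jy_j$ satisfies

$$\mathbb EY=a\left(1+\log(2s/a)\right)=\frac{d\,(\ell+\log(64\ell))}{32\ell}\le\frac d4.$$

Thus $\mathbb P(Y\le d/2)\ge1/2$. Fix $f\ne0$ with support $B$ of size $k$. We bound the probability that $f$ serves $Q$ and $Y\le d/2$.

Suppose first that $k\le s/4$ and that this event occurs. For $i\in B$, take a maximizer $u$ of $f$ whose coordinates outside $B$ maximize $\operatorname{sign}(f_i)(Wu)_i$. Inequality (9) gives

$$\operatorname{sign}(f_i)u_i\ge\gamma\big((s-k)-Y-(k-1)\big)>1+\gamma(d/2-2k).$$

Since $|u_i|\le1$, we must have $k>d/4$. If interval $i$ was cut at the end $\operatorname{sign}f_i$, the left side equals $1-y_i$, so $y_i<2\gamma k\le8k/s$.

Hence no $i\in B$ has a cut of length at least $8k/s$ at that end. For $d/4<k\le s/4$, such cuts occur independently with probability $a/(16k)$. The event therefore has probability at most $e^{-a/16}$.

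Suppose next that $k>s/4$. Each $i\in B$ is independently a conflict with probability $a/(4s)$. As in (10), the probability of serving is at most $2^q(1-a/(8s))^k\le2^5e^{-a/32}$.

Lemma 8 and a union bound give $1/2\le2^5e^{-a/32}\,\Pi(H)$. This implies the lower bound in (7). □

*Proof of the upper bound in Theorem 5.* Let $k=\lceil\max\{42d,C\log s\}\rceil$ with $C$ large. If $k>N$, then $s=O(d+\log s)$. Since $v=(1-\gamma^2N)^{-1}\le1+20/N$, Theorem 3 gives $\log\Pi(H)=O(s)$, as required. Assume from now on that $k\le N$.

**Step 1. Balanced groups.** For each $i$, partition $[s]\setminus\{i\}$ into groups of sizes between $k$ and $2k$. We require that, for every group $A$ and every $j\ne i$, each of the values $\pm1$ occurs at least $|A|/3$ times among the products $\Sigma_{il}\Sigma_{jl}$, $l\in A$.

By orthogonality of the rows, each value occurs on a fraction $(s-2)/(2N)\ge2/5$ of all $l\ne i$. Hoeffding's inequality for sampling without replacement (Hoeffding, 1963) shows that a random partition violates a given requirement with probability at most $e^{-2k/225}$. There are at most $2s^2$ requirements for each $i$, so suitable partitions exist.

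**Step 2. The polytope.** Put $\theta=1-6d/N\in(0,1)$. Let $P$ consist of the points $u\in[-1,1]^s$ with

$$\sum_{l\in A}(\sigma\Sigma_{il}u_l-\theta)_+\le\tfrac56(1-\theta)|A| \tag{13}$$

for every $i$, every group $A$ of its partition, and both signs $\sigma$. Each constraint is equivalent to at most $2^{|A|}$ linear inequalities. Thus $P$ has at most $2s+2s^24^k$ facets, and $0$ is an interior point.

**Step 3. Invariance.** Constraint (13) implies $\sigma\sum_{l\in A}\Sigma_{il}u_l\le(1-d/N)|A|$. Summing over the groups gives $|(Wu)_i|\le\gamma(N-d)=1$. Every update $u'=\mathcal T_ju$ therefore stays in the cube.

The left side of (13) can increase only if $j\in A$ and $|u'_j|>\theta$. In that case $j\ne i$. With $\tau=\operatorname{sign}u'_j$,

$$\sum_{l\ne j}(1-\tau\Sigma_{jl}u_l)<N-\theta(N-d)\le7d\le|A|/6.$$

All summands are nonnegative, so fewer than $|A|/6$ indices $l\ne j$ have $\tau\Sigma_{jl}u_l\le0$. By Step 1, at least $|A|/3$ indices $l\in A\setminus\{j\}$ have $\sigma\Sigma_{il}=-\tau\Sigma_{jl}$. Hence at least $|A|/6$ terms of (13) vanish at $u'$. Each remaining term is at most $1-\theta$, so (13) holds at $u'$. □

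## E EUCLIDEAN BALLS AND THE FIVE-CYCLE BOUND

For $A\subseteq[s]$, let $\mathcal T_A$ be exact minimization over the block $A$. It keeps $u_{A^c}$ and replaces $u_A$ by $H_{AA}^{-1}W_{A,A^c}u_{A^c}$. This map is an $H$-orthogonal projection. Gauss–Seidel converges on positive definite systems (Varga, 2000), so $\mathcal T_A$ is a limit of products of the $\mathcal T_i$. It therefore preserves every closed invariant set.

We work on the event of Lemma 10 with $t=1/(7200K^2)$. Put $c_1=t^2/80$ and $b_i=H^{-1}\mathbf e_i/(H^{-1})_{ii}$. By enlarging $C_0$, we may assume that $\varepsilon$ is below any given absolute constant. Note that $\|H_{AA}^{-1}\|_2\le2$ for every $A$.

**Lemma 11 (Gathering the error).** *Let $u\ne0$. For all but at most $(3K^2/c_1)^2$ indices $i$, some product of block minimizations maps $u$ to $\alpha b_i$ with $\alpha\ge c_1\varepsilon^2\|u\|_2$.*

*Proof.* Normalize $\|u\|_2=1$.

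**Step 1. Spread the error.** Let $B$ be a uniformly random subset of $[s]$, and put $A=B^c$ and $g=W_{AB}u_B$. Khintchine's inequality states that $\mathbb E|\sum_l\pm a_l|\ge\|a\|_2/\sqrt2$ for independent fair signs (Szarek, 1976). Write $1_{l\in B}=(1\pm1)/2$. Adding a constant to a symmetric variable cannot decrease its mean absolute value, so

$$\mathbb E\Big|\sum_{l\in B}W_{jl}u_l\Big|\ge\frac1{2\sqrt2}\Big(\sum_lW_{jl}^2u_l^2\Big)^{1/2}.$$

Since $W_{jj}=0$, the sum on the left is independent of the event $j\in A$. Summing over $j$, then using the triangle inequality and Lemma 10(b), gives

$$\mathbb E\|g\|_1\ge\frac1{4\sqrt2}\Big(\sum_lu_l^2\Big(\sum_j|W_{jl}|\Big)^2\Big)^{1/2}\ge\frac{\varepsilon\sqrt s}{8}.$$

Fix a set $B$ for which $\|g\|_1$ is at least this large, and put $p=\mathcal T_B\mathcal T_Au$. Then $p_A=H_{AA}^{-1}g$ and $p_B=H_{BB}^{-1}W_{BA}p_A$. Both parts have norm at most $2K\varepsilon$, and $\|p_A-g\|_2=\|W_{AA}p_A\|_2\le2K^2\varepsilon^2$. For small $\varepsilon$,

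$$\|p\|_2\le3K\varepsilon,\qquad\|p\|_1\ge\varepsilon\sqrt s/10.$$

**Step 2. Find aligned terms.** The entries with $|p_j|\ge\varepsilon/(20\sqrt s)$ carry $\ell_1$ mass at least $\varepsilon\sqrt s/20$. By Cauchy–Schwarz, there are at least $s/(60K)^2=2ts$ of them. Lemma 10(c) then gives, for every $i$,

$$\sum_j|W_{ij}p_j|\ge ts\cdot\frac t{\sqrt m}\cdot\frac{\varepsilon}{20\sqrt s}=4c_1\varepsilon^2.$$

Also $\|Wp\|_2\le3K^2\varepsilon^2$. Hence $|(Wp)_i|\le c_1\varepsilon^2$ for all but at most $(3K^2/c_1)^2$ indices. For each index satisfying this bound, $\sum_j(W_{ij}p_j)_+\ge\frac32c_1\varepsilon^2$.

**Step 3. Remove the other terms.** For such an $i$, put $D=\{j:W_{ij}p_j\le0\}$ and $p'=\mathcal T_Dp$. Then $\|p'_D\|_2\le6K^2\varepsilon^2$. Since $i\in D$,

$$p'_i=(Wp')_i\ge\tfrac32c_1\varepsilon^2-6K^3\varepsilon^3\ge c_1\varepsilon^2.$$

Finally, $\mathcal T_{[s]\setminus\{i\}}p'=p'_ib_i$. □

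*Proof of Theorem 6.* Let $\mathcal K$ be a closed convex invariant set containing $u\ne0$, and let $f$ be a unit vector. For large $s$, Lemma 11 applies to $u$ and $H^{-1}f$ with a common index $i$. Since $\|H^{-1}f\|_2\ge2/3$, there are products $M,M'$ of block minimizations with

$$Mu=\alpha b_i,\qquad M'H^{-1}f=\alpha'b_i,\qquad\alpha\ge c_1\varepsilon^2\|u\|_2,\qquad\alpha'\ge\tfrac23c_1\varepsilon^2.$$

The $H$-adjoint of $M'$ is the same product in reverse order. Applying it to $Mu$ gives a point $u'\in\mathcal K$ with

$$f^\top u'=\langle M'H^{-1}f,Mu\rangle_H=\frac{\alpha\alpha'}{(H^{-1})_{ii}}\ge\frac{c_1^2}{3}\,\varepsilon^4\|u\|_2.$$

Such a point exists for every unit $f$. By the separation theorem, $\mathcal K$ contains the ball of radius $c_1^2\varepsilon^4\|u\|_2/3$ about $0$. □

*Proof of Corollary 7.* In error coordinates on the face, let $\Omega$ be the polyhedron defined by $x_i\operatorname{sign}(x_i^\star)\ge0$ for $i\in S$ and $|\nabla_jh(x)|\le\lambda$ for $j\notin S$. Let $R_\star$ be the radius of the largest ball about $0$ inside $\Omega$. Strict complementarity gives $R_\star>0$, and all defining inequalities are strict in the open ball of this radius.

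Let $z$ be stable, with error $u$. Along any update sequence, the active updates preserve signs and so agree with (2). An inactive update returns zero only if $|\nabla_jh(x)|\le\lambda$. The orbit of $u$ under the $\mathcal T_i$ therefore lies in $\Omega$. So does its closed convex hull, which is invariant. Theorem 6 gives $c\varepsilon^4\|u\|_2\le R_\star$.

By (12), the error $u'$ after five cycles satisfies

$$\|u'\|_2\le K^5\varepsilon^5\|u\|_2\le K^5\varepsilon R_\star/c<R_\star/10,$$

provided $C_0$ is large. At this point $\kappa=Hu'$, and the spectrum of $H$ lies in $[1/2,3/2]$. If $\kappa\ne0$, then $0<r=3\|\kappa\|_2/\mu\le9\|u'\|_2$ and $2\|\kappa\|_2<\mu r$. Every point of the test ball has error at most $10\|u'\|_2<R_\star$, which gives the sign and inactive-gradient conditions in (8). If $\kappa=0$, any radius $0<r<R_\star$ works. □
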